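# The functional width: estimating the generalization gap of an arbitrary regression model from posterior draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether draws from a single posterior distribution determine its generalization gap when nothing is assumed about the structure of the model. For fixed-design regression with Gaussian errors, we show that they do. The gap is approximately the squared Gaussian width of $T$ sampled prediction vectors, divided by $2\log T$. We call this statistic the *functional width*. For two draws it estimates the regression form of the functional variance. As $T$ grows, however slowly, it becomes consistent uniformly over all models with predictions bounded in mean square, including neural networks of any width. No linearization, convexity or correct specification is needed. We also prove a lower bound, which shows that the dependence on $T$ is minimax optimal for the square root of the gap. The same bound shows that neither the functional variance nor Bayesian leave-one-out cross validation is uniformly consistent, even when computed exactly.

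*Keywords:* Bayesian inference, Gaussian width, Information criteria, Overparameterization.

## 1 Introduction

Large neural networks can fit outcomes that are pure noise (Zhang et al., 2017). Their training error therefore says little about their error on new outcomes, and so does their number of parameters. The difference between the two errors, the *generalization gap*, has to be estimated from data.

Classical estimators rely on regularity. AIC (Akaike, 1974) counts the parameters of a regular model. Stein's unbiased risk estimate (SURE; Stein, 1981) uses the divergence of a differentiable predictor. The widely applicable information criterion (WAIC; Watanabe, 2010a) covers singular analytic models of fixed dimension. Its penalty, the functional variance (FV), is computed from posterior draws alone, as is the importance-sampling form of leave-one-out cross validation (Vehtari et al., 2017).

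Okuno and Yano (2023) proposed FV, computed along one Langevin chain, as an estimator for overparameterized networks. They proved asymptotic unbiasedness for linear regression with bounded effective dimension, and studied nonlinear networks numerically. Other high-dimensional guarantees rest on a bound for the Jacobian of the predictor (Bellec and Zhang, 2021), on convexity (Rahnama Rad and Maleki, 2020), or on a specific architecture and input distribution (Han and Imaizumi, 2025). Perturbation methods (Ye, 1998; Ramani et al., 2008; Gao and Jojic, 2016; Oliveira et al., 2024) apply to general predictors, but retrain them on modified outcomes. A regression form of FV is exactly unbiased for every prior (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008; Watanabe, 2010b), although it need not be close to its target. To our knowledge, no statistic of a single posterior sample has been shown to be consistent for arbitrary models.

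We introduce such a statistic, the functional width (FW). Our contributions are the following.

- *Universal consistency.* With $n$ observations, $T$ draws and bounded predictions, FW estimates the realized Gibbs generalization gap with error $O(n/\sqrt{\log T}+n^{3/4}\log^2T)$. The bound does not depend on the architecture, the prior or the number of parameters.
- *Optimality.* For the square root of the gap, no function of the outcomes and the sampled predictions has a better dependence on $T$.
- *Inconsistency of pointwise criteria.* FV, its regression form and Bayesian leave-one-out cross validation all have worst-case error of order $n$ over the same class, even with infinitely many draws.

The difficulty comes from posteriors that concentrate on a few distant modes, whose identity changes under tiny perturbations of the data. A variance then reflects the accidental weights of the leading modes. The width responds to the rate at which further modes appear in the sample, and this rate determines the gap.

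Section 2 states the results. Section 3 treats Langevin samples and compares FW with perturbation methods, and Section 4 concludes. All proofs are in the supplementary material.

## 2 Theoretical results for the functional width

We write $\|\cdot\|$ for the Euclidean norm and $x_\pm=\max(\pm x,0)$. The symbols $C$ and $c_0$ denote positive absolute constants, whose values may change between occurrences.

### 2.1 Problem setting

We observe
$$y=\mu+\sigma z,\qquad z\sim N_n(0,I_n),$$
where $\mu\in\mathbb R^n$ is unknown and $\sigma>0$ is known. A *model* consists of a prior $\pi$ on any parameter space and a measurable map $\theta\mapsto g_\theta\in\mathbb R^n$. For a neural network, $g_\theta$ lists the outputs at the $n$ design points. The model need not contain $\mu$. The posterior is
$$\Pi(d\theta\mid y)\propto \exp\{-\|y-g_\theta\|^2/(2\sigma^2)\}\,\pi(d\theta),$$
and $\mathbb E_\theta,\mathbb V_\theta$ denote its mean and variance. With $y^*$ an independent copy of $y$, our target is the realized Gibbs generalization gap
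$$\Delta_y:=\frac1{2\sigma^2}\,\mathbb E_\theta\big[\mathbb E_{y^*}\|y^*-g_\theta\|^2-\|y-g_\theta\|^2\big].$$
Its expectation is the gap studied by Okuno and Yano (2023). The functional variance and its regression form are
$$\mathrm{FV}:=\sum_{i=1}^n\mathbb V_\theta\Big[\frac{(y_i-g_{\theta,i})^2}{2\sigma^2}\Big],\qquad \mathrm V:=\frac1{\sigma^2}\sum_{i=1}^n\mathbb V_\theta[g_{\theta,i}].$$

Let $g_1,\dots,g_T$ be the prediction vectors of $T$ independent posterior draws. Let $b_T\sim\sqrt{2\log T}$ be the expected maximum of $T$ independent standard normal variables. We define the **functional width**
$$\mathrm{FW}_T:=\Big(\frac1{\sigma b_T}\,\mathbb E_\omega\max_{t\le T}\langle\omega,g_t\rangle\Big)^2,\qquad \omega\sim N_n(0,I_n).\tag{1}$$

For $T=2$, this is $\|g_1-g_2\|^2/(2\sigma^2)$, whose posterior mean is $\mathrm V$. More generally, the Sudakov–Fernique inequality places $\mathrm{FW}_T$ between the smallest and largest values of $\|g_s-g_t\|^2/(2\sigma^2)$, $s\ne t$. Thus FW agrees with the sample version of $\mathrm V$ whenever the draws are nearly equidistant.

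### 2.2 Consistency of the functional width

Let $\mathcal M(R)$ be the class of all means and models such that $\|g_\theta-\mu\|\le\sigma R$ for $\pi$-almost every $\theta$. Bounded outputs and a bounded regression function correspond to $R=O(\sqrt n)$. Put
$$r:=\frac{R}{\sqrt{\log T}}+n^{1/4}\log^2T.$$
The following theorem is our main result. It is proved in Supplement A.

**Theorem 1.** For all $n\ge1$, $T\ge3$ and $R>0$, and every member of $\mathcal M(R)$,
$$\mathbb E\big|\sqrt{\mathrm{FW}_T}-\sqrt{(\Delta_y)_+}\big|\le Cr,\tag{2}$$
$$\mathbb E|\mathrm{FW}_T-\Delta_y|\le C(Rr+\sqrt n).\tag{3}$$

When $R=O(\sqrt n)$ and $n$ is large, a number of draws depending only on $\eta$ therefore estimates the gap per observation to accuracy $\eta$. The estimator has no tuning parameter and does not use $R$.

The boundedness condition can be replaced by a second moment under the prior.

**Corollary 2.** Suppose that $\int\|g_\theta-\mu\|^2\pi(d\theta)\le Kn\sigma^2$. Then, for all $\eta>0$ and $T\ge3$,
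$$\mathbb P\big(|\mathrm{FW}_T-\Delta_y|>\eta n\big)\le\frac{C_K}{\eta}\Big(\frac1{\sqrt{\log T}}+\frac{\log^2T}{n^{1/4}}\Big)+(T+1)e^{-n/2},$$
where $C_K$ depends only on $K$. In particular, $(\mathrm{FW}_T-\Delta_y)/n\to0$ in probability if $T\to\infty$ and $\log T=o(n^{1/8})$.

For example, take a fully connected network of fixed depth with a Lipschitz activation and independent $N(0,1/\text{fan-in})$ prior weights. If $\sigma$ is fixed and the entries of the inputs and of $\mu$ are bounded, the condition holds with $K$ independent of the input dimension and of all widths.

Behind Theorem 1 is a property of general Gibbs measures with Gaussian disorder.

**Theorem 3.** Let $\rho$ be a probability measure on $\{h\in\mathbb R^n:\|h\|\le R\}$, and define
$$F(x)=\log\int e^{\langle x,h\rangle}\rho(dh),\quad \nu_x(dh)=e^{\langle x,h\rangle-F(x)}\rho(dh),\quad H(x)=\langle x,\nabla F(x)\rangle.$$
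Given $z\sim N_n(0,I_n)$, draw $h_1,\dots,h_T$ independently from $\nu_z$, with $T\ge3$. Put $W=\mathbb E_\omega\max_t\langle\omega,h_t\rangle/\sqrt{2\log T}$. Then
$$\mathbb E\big|W-\sqrt{H(z)_+}\big|\le Cr,\qquad \mathbb E|W^2-H(z)|\le CRr.$$

The idea is as follows. Adding small fresh noise $a\omega$ to $z$ reweights $\nu_z$ by $e^{a\langle\omega,h\rangle}$. Under the reweighted measure, $\langle\omega,h\rangle$ is close to $aH$ and the log-likelihood ratio is close to $a^2H/2$. A sample of size $T$ reaches the typical set of this measure until $a^2H/2=\log T$. At that point, $aH=\sqrt{2H\log T}$.

**Remark 1 (Origin of the tools).** Concentration of the energy through convexity, and stability of a Gibbs measure under added noise, come from spin glass theory (Ghirlanda and Guerra, 1998; Aizenman and Contucci, 1998; Panchenko, 2013). There one usually averages over a temperature or assumes a differentiable limiting free energy. Here the fluctuation of $\|z\|$ provides enough averaging for every model. The relation between sample size and log-likelihood ratio is that of Chatterjee and Diaconis (2018). Gaussian widths of fixed sets are also known to be comparable to integrated Bayes risks; see Khribch and Chérief-Abdellatif (2026) and the references there. Theorem 3 concerns a random sample at one noise level and identifies the constant.

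**Remark 2 (Tempered posteriors).** Suppose the likelihood is raised to a power $\beta>0$. Applying Theorem 3 to $h=\beta(g_\theta-\mu)/\sigma$ gives
$$\mathbb E|\beta\,\mathrm{FW}_T-\Delta_y|\le C\big(\beta R^2/\sqrt{\log T}+Rn^{1/4}\log^2T+\sqrt n\big).$$

### 2.3 Optimality of the functional width

The logarithmic dependence on $T$ cannot be avoided. The next theorem covers every estimator that uses the same inputs as the Monte Carlo form of FV. It is proved in Supplement B.

**Theorem 4.** There is an absolute constant $C_1$ such that the following holds whenever $T\ge3$ and $C_1\sqrt n\log T\le R^2\le4n$. Every possibly randomized estimator $\hat\Delta=\hat\Delta(y,g_1,\dots,g_T)$ satisfies
$$\sup_{\mathcal M(R)}\mathbb E\Big|\sqrt{\hat\Delta_+}-\sqrt{(\Delta_y)_+}\Big|\ge\frac{c_0R}{\sqrt{\log T}},\qquad \sup_{\mathcal M(R)}\mathbb E|\hat\Delta-\Delta_y|\ge\frac{c_0R^2}{\log T}.$$

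Hence, for $C_1\sqrt n\log^5T\le R^2\le4n$, the minimax rate for the square root of the gap is exactly $R/\sqrt{\log T}$, and FW attains it. In this range, resolving a gap of size $\Delta$ up to a constant factor takes $\exp\{\Theta(R^2/\Delta)\}$ draws in the worst case. For the absolute error, a factor $\sqrt{\log T}$ remains between our upper and lower bounds.

Theorem 4 also rules out the usual criteria, because their Monte Carlo errors decay too quickly for them to be consistent. Take $\sigma=1$, and let $\Pi_i$ be the posterior law of $g_{\theta,i}$. Call $S_n=\sum_i\varphi_n(y_i,\Pi_i)$ a *pointwise criterion* if, for some $A$ independent of $n$,
$$|\varphi_n(x,P)-\varphi_n(x,P')|\le Ae^{A|x|}\|P-P'\|_{\rm TV}$$
for all $x\in\mathbb R$ and all laws $P,P'$ on $\{-1,1\}$.

Both FV and V are pointwise criteria. So is the difference between the leave-one-out and training losses, since the leave-one-out posterior of $g_{\theta,i}$ is $\Pi_i$ reweighted by $e^{(y_i-g_{\theta,i})^2/2}$.

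**Corollary 5.** Every pointwise criterion satisfies
$$\liminf_{n\to\infty}\ \sup_{\mathcal M(2\sqrt n)}\ n^{-1}\mathbb E|S_n-\Delta_y|>0.$$

**Remark 3 (Bias and fluctuation).** FV already has a bias of order $n$ in linear models whose effective dimension is proportional to $n$; this follows from Lemma 2 of Okuno and Yano (2023). V removes the bias. However, in the notation of Supplement A.1, Theorem 2.1 of Bellec and Zhang (2021) gives
$$\mathbb E(\mathrm V-H(z))^2=\mathbb E\|\nabla F(z)\|^2+\mathbb E\|\nabla^2F(z)\|_{\rm F}^2,$$
where $\nabla^2F(z)$ is the posterior covariance of $g_\theta/\sigma$. So V has root mean squared error of order $n$ whenever this covariance has an eigenvalue of order $n$ with nonvanishing probability. Corollary 5 shows that no pointwise correction repairs this.

## 3 Langevin functional width

### 3.1 Computation from one chain

Let $\mathcal U$ be the negative log posterior density on $\mathbb R^p$. Following Okuno and Yano (2023), one may generate draws by the Langevin update
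$$\theta\leftarrow\theta-\tfrac{\gamma}{2}\nabla\mathcal U(\theta)+\sqrt\gamma\,\xi,\qquad \xi\sim N_p(0,I_p),$$
possibly with a Metropolis correction. We retain $T$ states and call (1), evaluated at these states, the Langevin functional width (LFW).

**Proposition 1.** Suppose that $T\ge3$ and $\|g_\theta-\mu\|\le\sigma R$ for all $\theta$.

1. If, given $y$, the law of the retained states is within total variation distance $\eta(y)$ of $\Pi(\cdot\mid y)^{\otimes T}$, then LFW satisfies (2) with right-hand side $C\{r+R\,\mathbb E\eta(y)\}$.
2. If each retained state has law $\Pi(\cdot\mid y)$, with arbitrary dependence between states, then
$$\mathbb E\Big(\mathbb E[\sqrt{\mathrm{LFW}}\mid y]-\sqrt{(\Delta_y)_+}\Big)_+\le Cr.$$

Thus poor mixing of a stationary chain can only bias the square-root estimate downward, up to the error in Theorem 1.

A single vector $\omega$ suffices in (1). Given the draws, $\max_t\langle\omega,g_t-g_1\rangle/(\sigma b_T)$ has mean $\sqrt{\mathrm{FW}_T}$. By the Gaussian Poincaré inequality, its standard deviation is at most $2R/b_T\le Cr$. The computation then needs one forward pass and one inner product per retained state, and $O(n)$ additional memory.

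### 3.2 Comparison to perturbation methods

Theorem 4 concerns draws at the observed outcomes. If the model can be retrained on perturbed outcomes, our lemmas give a polynomial rate for an estimator of the type used by Ye (1998) and Oliveira et al. (2024).

**Proposition 2.** Let $n\ge3$, $R\le K\sqrt n$ and $a=n^{-1/3}$. Let $\theta'$ be one draw from $\Pi(\cdot\mid y+\sigma a\omega)$, where $\omega\sim N_n(0,I_n)$ is independent of $y$. Then, on $\mathcal M(R)$,
$$\mathbb E\Big|\frac{\langle\omega,g_{\theta'}-y\rangle}{\sigma a}-\Delta_y\Big|\le C_Kn^{5/6}.$$

The logarithmic rate is therefore the cost of using only the posterior that was actually trained.

## 4 Conclusion

In Gaussian regression, the Gibbs generalization gap of an arbitrary model can be read from the Gaussian width of its posterior draws. The resulting estimator uses the draws at the optimal rate for the square root of the gap, and it is consistent over a class on which every pointwise criterion fails.

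Our bounds are informative when $R^2\gg\sqrt n$, and they require Gaussian errors and a fixed design. They therefore do not contain the theorem of Okuno and Yano (2023), which treats gaps of constant order under general errors. We make no claim about the time needed to sample a multimodal posterior. Extensions to random designs and other losses remain open.

---

# Supplementary material

## A Proof of the main theorems

We first deduce Theorem 1 and Corollary 2 from Theorem 3. We then give three lemmas and prove Theorem 3. Throughout, $L:=\log T>1$. Note that $r\ge1$ and $0\le W\le R$.

### A.1 Proof of Theorem 1

Put $h=(g_\theta-\mu)/\sigma$. Let $\rho$ be the prior law of $h$, reweighted by $e^{-\|h\|^2/2}$ and normalized. The posterior law of $h$ is then $\nu_z$. Expanding the squares gives
$$\Delta_y=H(z)+\tfrac12(n-\|z\|^2).\tag{4}$$
The last term has absolute mean at most $\sqrt n$. Since $|\sqrt{x_+}-\sqrt{x'_+}|\le\sqrt{|x-x'|}$, it contributes at most $n^{1/4}$ to (2).

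The standard bounds $\max(c_0\sqrt L,\sqrt{2L}-C)\le b_T\le\sqrt{2L}$ show that $\sqrt{\mathrm{FW}_T}=W\sqrt{2L}/b_T$ differs from $W$ by at most $CR/\sqrt L$. Both claims now follow from Theorem 3. ∎

### A.2 Proof of Corollary 2

Markov's inequality gives $\pi(\|h\|^2\le2Kn)\ge1/2$. The event $\|z\|\le2\sqrt n$ has probability at least $1-e^{-n/2}$. On it,
$$\int e^{\langle z,h\rangle-\|h\|^2/2}d\pi\ge\tfrac12e^{-(2\sqrt{2K}+K)n},$$
while $\langle z,h\rangle-\|h\|^2/2\le-\|h\|^2/4$ for $\|h\|\ge8\sqrt n$. Hence there is $K'\ge8$, depending only on $K$, such that $R=K'\sqrt n$ satisfies $\int_{\|h\|>R}\|h\|\,d\Pi\le e^{-n}$ on this event.

Restrict the prior to $\|h\|\le R$. On the same event, this changes $\Delta_y$ by at most $4\sqrt n\,e^{-n}$. The two posterior samples can be coupled to agree except with probability $Te^{-n}$. Apply (3) to the restricted prior and use Markov's inequality. ∎

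### A.3 Supporting lemmas

The function $F$ is smooth, convex and $R$-Lipschitz, and $0\le\operatorname{tr}\nabla^2F\le R^2$. For $\delta\in(0,1/2]$, define
$$H_s(x):=\langle x,\nabla F(sx)\rangle=\frac{d}{ds}F(sx),\qquad D:=H_{1+\delta}-H_{1-\delta}.$$
Convexity makes $H_s$ nondecreasing in $s$, and gives
$$H_{1-\delta}(x)\le\frac{F(x)-F((1-\delta)x)}\delta\le H(x)\le\frac{F((1+\delta)x)-F(x)}\delta\le H_{1+\delta}(x).\tag{5}$$
Functions written without an argument are evaluated at $z$.

**Lemma 6.** We have $\mathbb ED\le4\delta\sqrt nR^2$, $\ 0\le\mathbb EH\le R^2$ and $\mathbb EH_-\le R$.

*Proof.* Write $v=\operatorname{tr}\nabla^2F$. Gaussian integration by parts gives $\mathbb EH_s=s\,\mathbb Ev(sz)$, which proves the second claim. Differentiating the density of $sz$ gives
$$\frac d{ds}\mathbb EH_s=\mathbb Ev(sz)+\mathbb E\big[(\|z\|^2-n)\{v(sz)-R^2/2\}\big]\le R^2+\frac{R^2}2\sqrt{2n}\le2\sqrt nR^2.$$
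Integration over $[1-\delta,1+\delta]$ proves the first claim.

Finally, average the inequality $F(\omega)\ge F(z)+\langle\omega-z,\nabla F(z)\rangle$ over a standard normal $\omega$. This yields $H\ge F-\mathbb EF$, and the Poincaré inequality proves the third claim. ∎

From now on, $\omega\sim N_n(0,I_n)$ is independent of $z$. For $a\in(0,1)$, put
$$c=\sqrt{1-a^2},\qquad X=cz+a\omega,\qquad \omega'=az-c\omega.$$
Then $X$ and $\omega'$ are independent standard normal vectors, and
$$\omega=aX-c\omega',\qquad X-z=(1-c)X-a\omega',\qquad 1-c\le\tfrac{a^2}2(1+a^2).\tag{6}$$

**Lemma 7.** There is a function $\Gamma=\Gamma(z)\ge0$ with $\mathbb E\Gamma^2\le R^2/2$ such that, simultaneously for all $a\le1/\sqrt2$,
$$|\mathbb E_\omega F(X)-F(z)|\le a\Gamma,\qquad \mathbb E_\omega\{F(X)-F(z)\}^2\le a^2(R^2+\Gamma^2).$$

*Proof.* Let $P_t$ be the Ornstein–Uhlenbeck semigroup, so that $\mathbb E_\omega F(X)=P_\tau F(z)$ with $\tau=-\log c\le a^2$. Define
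$$\Gamma^2=\int_0^\infty(\partial_tP_tF(z))^2dt.$$
The Cauchy–Schwarz inequality gives $|P_\tau F-F|\le\sqrt\tau\,\Gamma\le a\Gamma$. If $F=\sum_kF_k$ is the Hermite expansion, then $P_tF=\sum_ke^{-kt}F_k$. Therefore
$$\mathbb E\Gamma^2=\tfrac12\sum_kk\,\mathbb EF_k^2=\tfrac12\mathbb E\|\nabla F\|^2\le R^2/2.$$
The second bound follows because $\omega\mapsto F(X)$ is $aR$-Lipschitz. ∎

The last lemma says that a single draw from the perturbed measure has nearly the mean energy of the original measure.

**Lemma 8.** Fix $a\in(0,1)$. Given $(z,\omega)$, draw $h\sim\nu_X$, and put $U=\langle X,h\rangle$ and $N=\langle\omega',h\rangle$. Then the law of $U$ does not depend on $a$, we have $\mathbb E[N^2\mid X,h]\le R^2$, and for every $\delta\in(0,1/2]$,
$$\mathbb E|U-H(z)|\le12\delta\sqrt nR^2+\frac{2+4aR}\delta.$$

*Proof.* The first two claims hold because $X$ is standard normal and $\omega'$ is independent of $(X,h)$.

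By (5), both $e^{\delta\{U-H_{1+\delta}(X)\}}$ and $e^{\delta\{H_{1-\delta}(X)-U\}}$ have conditional mean at most one given $X$. Since $x_+\le e^x$,
$$\mathbb E|U-H(X)|\le\mathbb ED+2/\delta.$$

Let $Q(x)=\{F((1+\delta)x)-F(x)\}/\delta$. Then $0\le Q-H\le D$ by (5), and $\|\nabla Q\|\le5R/(2\delta)$. The Hermite expansion of $Q$ gives
$$\mathbb E\{Q(X)-Q(z)\}^2=2\sum_k(1-c^k)\mathbb EQ_k^2\le2(1-c)\mathbb E\|\nabla Q\|^2\le(4aR/\delta)^2.$$
Thus $\mathbb E|H(X)-H(z)|\le2\mathbb ED+4aR/\delta$. Add the two bounds and use Lemma 6. ∎

### A.4 Proof of Theorem 3

Lemma 6 gives $\mathbb E|H|\le R^2+2R$. If $R<4n^{1/4}L^2$, then $R\le4r$, and both claims follow from $W\le R$.

Assume therefore that $R\ge4n^{1/4}L^2$, and set
$$\zeta=n^{1/4}R\sqrt L,\qquad \delta=L/\zeta\le1/4.$$
Then
$$\mathbb ED\le4\zeta,\qquad \zeta\le r^2,\qquad\zeta\le Rr.\tag{7}$$
Let $M=\max_t\langle\omega,h_t\rangle$, where $\omega$ is independent of $(z,h_1,\dots,h_T)$. Thus $W=\mathbb E_\omega M/\sqrt{2L}$. The proof has four steps.

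**The first step: Large values of $H$.** Take $c=1-\delta$, so that $a^2\le2\delta\le1/2$. Jensen's inequality and (5) give
$$\mathbb E_\omega F(X)\le F(cz)+a^2R^2/2\le F(z)-\delta H_{1-\delta}+\delta R^2.$$
By Lemma 7, it follows that $H\le R^2+D+\Gamma\sqrt{2/\delta}$. Using $1/\delta\le\zeta$ and (7), we obtain $\mathbb E(H-R^2)_+\le5Rr$.

On $\mathcal B=\{H>4R^2\}$, we have $H\le\frac43(H-R^2)$ and $\sqrt H\le H/(2R)$. Therefore
$$\mathbb E[H;\mathcal B]\le7Rr,\qquad\mathbb E[\sqrt H;\mathcal B]\le4r.\tag{8}$$

**The second step: Upper bound for the width.** For every fixed $x\in\mathbb R^n$, Jensen's inequality gives
$$\mathbb E\big[\max_t\langle x,h_t\rangle\mid z\big]\le\log\sum_t\mathbb E\big[e^{\langle x,h_t\rangle}\mid z\big]=L+F(z+x)-F(z).\tag{9}$$
Taking $x=\delta z$ and using (5), we get
$$\mathbb E[\max_t\langle z,h_t\rangle\mid z]\le S:=H_++D+\zeta.$$

Next write $a\omega=(X-z)+(1-c)z$, and apply (9) conditionally on $\omega$ with $x=X-z$. Lemma 7 and (6) show that, for all $a\le1/\sqrt2$,
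$$\mathbb E[M\mid z]\le\frac La+\Gamma+\frac a2(1+a^2)S.$$
For each $z$, choose $a=\sqrt{2L/S}$. This is allowed because $a^2\le2\delta$. The right-hand side becomes $\sqrt{2LS}+\Gamma+aL$, so
$$\mathbb E[W\mid z]-\sqrt{H_+}\le\sqrt{D+\zeta}+\frac{\Gamma+L}{\sqrt{2L}}.\tag{10}$$
By (7) and Lemma 7, the right-hand side of (10) has expectation at most $Cr$.

**The third step: Lower bound for the width.** Put $u=R/\sqrt L$ and
$$Y=\big(\sqrt{H_+}-M_+/\sqrt{2L}\big)_+\mathbf 1_{\mathcal B^c}\in[0,2R].$$
We claim that, for $1\le\lambda\le\sqrt L$,
$$\mathbb P(Y>15\lambda u)\le\frac4{\lambda^2}+\exp(-e^{\lambda/3})+\frac{30n^{1/4}L^2}R.\tag{11}$$

The appropriate perturbation depends on $H$, so we split according to its value. For integers $1\le j\le2\sqrt L$, let
$$A_j=\{ju\le\sqrt{H_+}<(j+1)u\}.$$
These events are disjoint, and $Y<u$ outside their union. For each $j$, take the deterministic values
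$$k=j+12\lambda\in[13,14\sqrt L],\qquad a=\frac{\sqrt{2L}}{ku}.$$
They satisfy $aR=\sqrt2L/k$ and $a^2\le1/k$. Construct $X,h,U,N$ as in Lemma 8 with this $a$, and define
$$G_j=A_j\cap\{|U-H|\le u^2,\ \ |N|\le\lambda R,\ \ |F(X)-F(z)|\le\lambda aR\}.$$

On $G_j$, the ratio $U/u^2$ lies in $I_j=[j^2-1,(j+1)^2+1]$. By (6) and $j+2\le k$,
$$\begin{aligned}\log\frac{d\nu_X}{d\nu_z}(h)&=(1-c)U-aN-\{F(X)-F(z)\}\\&\le(1+a^2)L\frac{(j+2)^2}{k^2}+\frac{3\lambda L}k\\&\le L\,\frac{j+3+3\lambda}k\le L-\frac{6\lambda L}k\le L-\frac\lambda3.\end{aligned}$$
Since $j^2/k\ge j-12\lambda$, we also have on $G_j$
$$\langle\omega,h\rangle=aU-cN\ge\sqrt{2L}\,u\Big(\frac{j^2-1}k-\lambda\Big)\ge\sqrt{2L}\,u(j-14\lambda)=:x_j.$$

Let $p_j=\mathbb P(G_j\mid z,\omega)$. Changing the measure from $\nu_X$ to $\nu_z$, the last two displays give
$$\nu_z\{h:\langle\omega,h\rangle\ge x_j\}\ge p_je^{\lambda/3}/T.$$
The draws $h_t$ are conditionally independent, so
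$$\mathbb P(M<x_j\mid z,\omega)\le\exp(-p_je^{\lambda/3})\le1-p_j+\exp(-e^{\lambda/3}),$$
where the last inequality uses convexity in $p_j\in[0,1]$. On $A_j\cap\{M\ge x_j\}$ we have $Y\le15\lambda u$. Consequently,
$$\mathbb P(Y>15\lambda u)\le\exp(-e^{\lambda/3})+\sum_j\mathbb P(A_j\setminus G_j).$$

There are three ways for $G_j$ to fail on $A_j$.

- *The bound on $|U-H|$ fails.* Since $2+4aR\le3L$, Lemma 8 gives $\mathbb E|U-H|\le15\zeta$. By Markov's inequality, the sum over $j$ is at most $30\sqrt L\,\zeta/u^2=30n^{1/4}L^2/R$.
- *That bound holds, but $|N|>\lambda R$.* By Lemma 8, the probability is at most $\lambda^{-2}\mathbb P(U/u^2\in I_j)$. The law of $U$ does not depend on $j$, and each real number lies in at most two intervals $I_j$. The sum is at most $2/\lambda^2$.
- *The bound on $|F(X)-F(z)|$ fails.* By Lemma 7, the conditional probability given $z$ is at most $\lambda^{-2}(1+\Gamma^2/R^2)$. The $A_j$ are disjoint and depend only on $z$, so the sum is at most $2/\lambda^2$.

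This proves (11). Integrating it over $15u\le15\lambda u\le2R$ gives
$$\mathbb EY\le Cu+60n^{1/4}L^2\le Cr.\tag{12}$$

**The fourth step: Combining the bounds.** We have $\mathbb EM_-\le\mathbb E|\langle\omega,h_1\rangle|\le R$. Jensen's inequality in $\omega$, together with (8) and (12), gives
$$\mathbb E(\sqrt{H_+}-W)_+\le\mathbb EY+\mathbb E[\sqrt H;\mathcal B]+R/\sqrt{2L}\le Cr.$$
By (10), $\mathbb E(W-\sqrt{H_+})\le Cr$. The identity $|x|=x+2x_-$ now proves the first claim.

The second claim follows from the first, Lemma 6, (8) and the inequality
$$|W^2-H|\le3R\,|W-\sqrt{H_+}|+H_-+H\mathbf 1_{\mathcal B}.\qquad∎$$

## B Proof of the lower bounds

We compare a model that learns nothing with a random energy model (Derrida, 1981; Ruelle, 1987). The device that matches their observations is the Poisson representation of Li and El Gamal (2018).

We use one known fact (Pitman and Yor, 1997; Pitman, 2006, Theorem 3.2). Let $(\tau_j)$ be a unit-rate Poisson process on $(0,\infty)$, and let $0<m<1$. The normalized weights proportional to $\tau_j^{-1/m}$ have the Poisson–Dirichlet law with parameters $(m,0)$. The probability that $T$ conditionally independent draws from these weights all select the same index is
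$$\prod_{k=1}^{T-1}(1-m/k)\ge1-m(1+L).\tag{13}$$

### B.1 Proof of Theorem 4

Take $\sigma=1$ by scaling, and set
$$\kappa=\frac R{2\sqrt n}\le1,\qquad m=\frac1{4(1+L)}\in\Big[\frac1{8L},\frac18\Big].$$
Let $v_0,v_1,\dots$ be independent and uniform on $\{-\kappa,\kappa\}^n$, independent of $(\tau_j)$ and $z$. Put $\mu=mv_0$. Consider two random priors on prediction vectors:
$$\pi_0=\delta_{v_0},\qquad \pi_1\propto\sum_{j\ge1}\tau_j^{-1/m}\delta_{v_j}.$$
Both give members of $\mathcal M(R)$ almost surely. Let $\mathbb P_0,\mathbb P_1$ be the two joint laws. The supremum of a risk over $\mathcal M(R)$ is at least its average under either law.

**The first part: The observations are close in law.** The vector $y=mv_0+z$ has the same law in both cases. Let $Q_y$ have density
$$q_y(v)=e^{m\langle y,v\rangle}\Big/\prod_i\cosh(m\kappa y_i)$$
with respect to the uniform law on $\{-\kappa,\kappa\}^n$. Under $\mathbb P_0$, all draws equal $v_0$, whose conditional law given $y$ is $Q_y$.

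Under $\mathbb P_1$, all the $v_j$ have the same norm, so the posterior weight of index $j$ is proportional to
$$\tau_j^{-1/m}e^{\langle y,v_j\rangle}\ \propto\ \{\tau_j/q_y(v_j)\}^{-1/m}.$$
Condition on $(v_0,z)$. By the mapping theorem, the points $(\tau_j/q_y(v_j),v_j)$, $j\ge1$, form a Poisson process with intensity $d\tau\otimes Q_y$. The posterior therefore has Poisson–Dirichlet weights, and its atoms are independent draws from $Q_y$, independent of the weights.

By (13), with probability at least $3/4$ all $T$ draws select one atom, and on that event the atom has law $Q_y$. Hence the two laws of $(y,g_1,\dots,g_T)$ are within total variation distance $1/4$.

**The second part: The gaps differ.** By (4), $\Delta_y$ is the conditional expectation, given $(\mu,\pi,y)$, of
$$J=\sum_{i=1}^n\big\{z_i(g_{1,i}-mv_{0,i})+(1-z_i^2)/2\big\}.$$
Under $\mathbb P_1$, the law of $g_1$ given $(v_0,z)$ is the product measure $Q_y$. The summands are thus independent under either law, and
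$$\operatorname{Var}\Delta_y\le\operatorname{Var}J\le2R^2+n\le9n.$$

Under $\mathbb P_0$, the mean of $\Delta_y$ is zero. Under $\mathbb P_1$, Gaussian integration by parts and $\operatorname{sech}^2x\ge1-x^2$ give
$$\mathbb E_1\Delta_y=n\,\mathbb E[z_1\kappa\tanh(m\kappa y_1)]=nm\kappa^2\,\mathbb E\operatorname{sech}^2(m\kappa y_1)\ge mR^2/8=:d.$$
We have $d\ge R^2/(64L)\ge C_1\sqrt n/64$. For large $C_1$, Chebyshev's inequality therefore gives
$$\mathbb P_0(\Delta_y\le d/8)\ge0.9,\qquad\mathbb P_1(\Delta_y\ge d/2)\ge0.9.$$

By the first part, $\mathbb P_0(\hat\Delta\ge d/4)+\mathbb P_1(\hat\Delta<d/4)\ge3/4$. So
$$\mathbb P_0(\hat\Delta\ge d/4,\ \Delta_y\le d/8)+\mathbb P_1(\hat\Delta<d/4,\ \Delta_y\ge d/2)\ge0.55.$$
On either event, the absolute error is at least $d/8$ and the error in the square root is at least $\sqrt d/8$. Both claims follow. ∎

### B.2 Proof of Corollary 5

Use the construction above with $R=2\sqrt n$. All predictions then lie in $\{-1,1\}$, and $|\mu_i|\le1$. Let $S_{n,T}$ be obtained from $S_n$ by replacing each $\Pi_i$ with the empirical law of $g_{1,i},\dots,g_{T,i}$. On every such instance,
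$$\mathbb E|S_{n,T}-S_n|\le\sum_iA\,\mathbb Ee^{A|y_i|}\,T^{-1/2}\le C_An/\sqrt T.$$
The statistic $S_{n,T}$ is a function of $(y,g_1,\dots,g_T)$. For fixed $T$ and all large $n$, Supplement B.1 therefore provides an instance with
$$\mathbb E|S_n-\Delta_y|\ge n\big(c_0/\log T-C_A/\sqrt T\big).$$
Choose $T$, depending only on $A$, so that the bracket is positive. ∎

## C Proof of the propositions

**Proof of Proposition 1.** Both $\sqrt{\mathrm{LFW}}$ and $\sqrt{\mathrm{FW}_T}$ lie in $[0,CR]$. The first claim follows from (2) by a maximal coupling given $y$.

Inequality (9), and hence (10), uses only the marginal law of each draw. Together with the comparisons in Supplement A.1, this proves the second claim when $R\ge4n^{1/4}L^2$. Otherwise $\sqrt{\mathrm{LFW}}\le CR\le Cr$. ∎

**Proof of Proposition 2.** Put $s=\sqrt{1+a^2}$ and $X=(z+a\omega)/s$. The vector $h=(g_{\theta'}-\mu)/\sigma$ has conditional law $\nu_{sX}$.

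Apply Lemma 8 to the image of $\rho$ under $h\mapsto sh$, with $a/s$ in place of $a$ and with $\delta=a^2\le1/2$. The function $H$ for that measure is $sH_s$. Lemma 6 also gives $\mathbb E|H_s-H|\le4a^2\sqrt nR^2$, because $1\le s\le1+\delta$. Hence
$$\mathbb E|\langle X,h\rangle-H|\le C\big(a^2\sqrt nR^2+a^{-2}+R/a\big)\le C_Kn^{5/6}.$$

With $\omega'=(az-\omega)/s$, identity (6) gives
$$\frac{\langle\omega,g_{\theta'}-y\rangle}{\sigma a}=\frac{\langle X,h\rangle}s-\frac{\langle\omega',h\rangle}{sa}-\frac{\langle\omega,z\rangle}a.$$
The last two terms have total absolute mean at most $(R+\sqrt n)/a\le C_Kn^{5/6}$. Moreover, $(1-1/s)\,\mathbb E|H|\le a^2(R^2+2R)\le C_Kn^{1/3}$. The claim follows from (4). ∎
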